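# Simultaneous Envy-Freeness Across Multiple Dimensions with Bounded Donation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of indivisible items to $n\ge2$ agents who have nonnegative additive valuations in each of $\ell\ge 2$ dimensions. If every item must be allocated, the best possible guarantee in all dimensions at once is envy-freeness up to $\Theta(\sqrt{n\ell})$ goods. We show that this obstruction disappears once we may donate a number of items that depends only on $n$ and $\ell$. Specifically, we give a polynomial-time algorithm that donates at most $2^{14n\ell}$ items and returns an allocation that is envy-free up to one good (EF1) in every dimension. The same algorithm achieves EF1 for arbitrary groups of additive agents.

We then determine how much donation is needed for weak simultaneous envy-freeness up to $c$ goods (weak sEF$c$), for every fixed $c\ge1$ as $n\ell\to\infty$. The answer is $2^{\Theta(n\ell)}$ when $\ell>c$ and $\tilde\Theta(n^2)$ when $2\le \ell\le c$. The latter bound also holds for strong sEF$c$, where one removal set must serve all dimensions. Finally, for a fixed number of agents, donating $O(\ell\log^2\ell)$ items lowers the guarantee from $\Theta(\sqrt\ell)$ to $\tilde O(\ell^{1/4})$ goods, and no polynomial amount of donation improves the exponent $1/4$. The upper bounds with polynomial donation are existence results.

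## 1 Introduction

Envy-freeness up to one good (EF1) is the standard fairness requirement for indivisible items. It asks that any envy toward another agent vanish when one item is taken out of that agent's bundle. When each agent measures a bundle by a single monotone valuation, an EF1 allocation always exists [17].

Often one number is not enough. A share of a computing cluster is judged by its processors, its memory and its bandwidth, and a bundle given to a family is judged by each family member. Kawase, Roy and Sanpui [14], building on Bu et al. [6], model this by giving each of $n$ agents an $\ell$-dimensional additive valuation. An allocation is *weak sEF$c$* if, in each dimension, envy can be eliminated by removing $c$ items. It is *strong sEF$c$* if the same $c$ items work in all dimensions.

For complete allocations, EF1 is out of reach in this model. Weak sEF1 can fail for two agents and three dimensions [6], and for three agents and two dimensions [12]. For $\ell\ge2$, the smallest $c$ for which weak sEF$c$ is guaranteed is $\Theta(\sqrt{n\ell})$ [9, 19].

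These counterexamples insist that every item be allocated. An allocator can often leave some items unassigned, or *donate* them. Donating everything is trivially fair, so the useful guarantees are those in which the donation does not grow with the number of items. It is not obvious that such a guarantee exists for EF1. The item that excuses an agent's envy must lie in the envied bundle, so donating the troublesome items also takes away the excuses, and the same difficulty can recur among the items that remain. This leads to our question:

> *Can EF1 be restored in all dimensions by donating a bounded number of items, and how does the attainable fairness depend on that number?*

### 1.1 Our Results

All results concern nonnegative additive valuations and $n\ge2$ agents. Our main theorem answers the first part of the question affirmatively. **In polynomial time, one can donate at most $2^{14n\ell}$ items and allocate the rest so that the result is weak sEF1** (Theorem 11). The bound is independent of the number of items and of their values. The same theorem gives EF1 for $\nu$ agents in arbitrary fixed groups, with at most $2^{14\nu}$ donated items.

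The exponential dependence is necessary. For every fixed $c\ge1$, weak sEF$c$ can require $2^{\Omega(n\ell)}$ donated items whenever $\ell>c$ (Theorem 4). At $c=\ell$ the cost becomes polynomial: donating $O(n^2\ell\log^2(n\ell))$ items yields even a *strong* sEF$\ell$ allocation (Theorem 13). This amount is nearly optimal when $n$ is large compared with $\ell$. Indeed, for $\ell\ge2$, any guarantee with $c\le\sqrt{n\ell}/48$ requires $\Omega(n^2\ell)$ donated items (Theorem 5). Table 1 collects these bounds and Theorem 7.

| Dimensions | weak sEF$c$ | strong sEF$c$ |
|---|---|---|
| $2\le\ell\le c$ | $\Omega(n^2)$ and $O(n^2\log^2 n)$ | $\Omega(n^2)$ and $O(n^2\log^2 n)$ |
| $c<\ell\le 2c$ | $2^{\Theta(n\ell)}$ | at least $2^{\Omega(n\ell)}$; finiteness is open |
| $\ell>2c$ | $2^{\Theta(n\ell)}$ | no finite number suffices |

**Table 1.** The worst-case number of donated items, for fixed $c\ge1$ and $n\ell\to\infty$.

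Next, we ask what polynomial donation achieves when there are many dimensions. Donating $O(n^2\ell\log^2(n\ell))$ items yields weak sEF$c$ with $c=O((n\ell)^{1/4}\log^4(n\ell))$ (Theorem 14). Conversely, with $d$ donated items one cannot guarantee any $c$ with $1\le c\le\ell^{1/4}/(50\log(n\ell+d))$, even for identical agents (Theorem 6). For fixed $n$, the best guarantee is therefore

- $\Theta(\sqrt\ell)$ without donation;
- $\ell^{1/4+o(1)}$ for every budget from order $\ell\log^2\ell$ up to $2^{\ell^{o(1)}}$;
- EF1 with a budget of $2^{14n\ell}$.

Our guarantees bound the number of donated items, not their value. We do not give polynomial-time algorithms for Theorems 13 and 14.

### 1.2 Related Work

Kawase, Roy and Sanpui [14] introduced strong sEF$c$. For complete allocations, they proved that $c=n^2\ell^2$ suffices, that $c=2\ell-1$ suffices for two agents, and that $c\ge\lceil\ell/2\rceil$ is necessary. Theorem 13 uses their idea of pre-assigning items for each agent and dimension. Theorem 7 adapts their lower-bound instance.

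Weak sEF$c$ is the same as EF$c$ for $n$ groups of $\ell$ agents each [16]. For $\nu$ agents in $n$ groups, Manurangsi and Suksompong [19] proved that $c=O(\sqrt\nu)$ suffices. Manurangsi and Meka [18] proved a tight lower bound for multicolor discrepancy. Dupré la Tour [9] combined it with complementary valuations to obtain $c=\Omega(\sqrt{\nu-n})$. Theorem 5 adapts these two arguments to partial allocations. For complete allocations, EF1 is guaranteed for two couples [12] and, more generally, for two groups with at most five agents in total [1]. We know of no earlier EF1 guarantee with bounded donation for arbitrary groups.

Donation was developed for individual agents as a way to reach envy-freeness up to any good, by Caragiannis, Gravin and Huang [7] and by Chaudhury et al. [8]. Their methods use a single valuation for each recipient.

We also borrow several techniques. Treating each valuation's large and small items separately follows [19]. Giving every bundle one item from each of several ordered layers is a standard route to EF1 [16], and Lemma 9 is a one-dimensional form of the same-type lemma [3]. Lemma 10 uses Wagner's list merging [20]. Lemma 12 combines Beck's pigeonhole approach to partial coloring [4] with sunflowers, which Erdős and Sárközy [11] used to find disjoint sets of equal sum. The random colorings in Theorem 4 are of the kind used for independent families [15].

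## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. All logarithms are to base 2, and a tilde in asymptotic notation hides polylogarithmic factors.

There is a set $N=[n]$ of $n\ge2$ agents and a set $M=\{g_1,\dots,g_m\}$ of items. Agent $i$ has a valuation $v_i\colon M\to\mathbb Z_{\ge0}^\ell$, and $v_i(S)_k$ denotes its value for $S$ in dimension $k$. Every function on items is extended additively to sets. An instance is *identical* if all the $v_i$ are equal, and *binary* if all item values are $0$ or $1$.

An *allocation* is a tuple $(A_1,\dots,A_n)$ of disjoint subsets of $M$. The items that belong to no bundle are *donated*.

**Definition 1** ([6, 14]). An allocation is *weak sEF$c$* if, for all $i,i'\in N$ and $k\in[\ell]$, some $X\subseteq A_{i'}$ with $|X|\le c$ satisfies $v_i(A_i)_k\ge v_i(A_{i'}\setminus X)_k$. It is *strong sEF$c$* if $X$ can be chosen independently of $k$.

Two of our upper bounds establish a stronger property than weak sEF$c$. A *criterion* is an additive function $u\colon M\to\mathbb Z_{\ge0}$.

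**Definition 2** (cf. [19]). An allocation is *consensus EF$c$* for criteria $u_1,\dots,u_t$ if, for all $i,i'\in N$ and $k\in[t]$, some $X\subseteq A_{i'}$ with $|X|\le c$ satisfies $u_k(A_i)\ge u_k(A_{i'}\setminus X)$.

Consensus EF$c$ for the $t=n\ell$ criteria $v_i(\cdot)_k$ implies weak sEF$c$. For an identical instance, $t=\ell$ criteria suffice. For $\nu$ agents in $n$ groups, consensus EF$c$ for their $t=\nu$ valuations implies EF$c$ for every agent.

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, called the *kernel*. Removing the kernel from the members leaves the *petals*. If there are at least two members and all have the same size, then the petals are disjoint, nonempty and of equal size.

**Theorem 3.** Let $\mathcal F$ be a family of distinct sets of size $z$, and let $n\ge2$.

(a) (Erdős and Rado [10].) If $|\mathcal F|>z!\,(n-1)^z$, then $\mathcal F$ contains a sunflower with $n$ members. The greedy proof finds one in polynomial time.

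(b) (Bell, Chueluecha and Warnke [5], building on [2].) There is an absolute constant $\kappa\ge1$ such that, if $z\ge2$ and $|\mathcal F|\ge(\kappa n\log z)^z$, then $\mathcal F$ contains a sunflower with $n$ members.

We also use the following tail bound [13, Theorems 2.1 and 2.10]. If $Y$ is binomial or hypergeometric with mean $\mu$, then for $x>0$,
$$\Pr[\,|Y-\mu|\ge x\,]\le 2\exp\bigl(-x^2/(2\mu+x)\bigr).\tag{1}$$

## 3 Non-Existence

This section gives four limits on what donation can achieve. We begin with the exponential bound. In its instance, item values decrease so quickly that the first few allocated items decide whether there is envy. Random valuations then rule out every choice of those items.

**Theorem 4.** For every integer $c\ge1$ there is $\gamma>0$ with the following property. If $\ell>c$ and $n\ell$ is sufficiently large in terms of $c$, then there is an instance in which every weak sEF$c$ allocation donates at least $2^{\gamma n\ell}$ items.

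*Proof.* Let $q=c+1$ and $m=\lceil2^{2\gamma n\ell}\rceil$, where $\gamma$ is sufficiently small in terms of $q$. For each agent, form $\lfloor\ell/q\rfloor\ge\ell/(2q)$ groups of $q$ dimensions, and set any remaining dimensions to zero. For each agent and group, choose an independent, uniformly random coloring $M\to[q]$. In the $a$th dimension of the group, item $g_j$ is worth $2^{m-j}$ if it has color $a$, and $0$ otherwise. Let $M_p=\{g_1,\dots,g_p\}$.

We use the following observation.

> $(*)$ Suppose that, under one of agent $i$'s colorings, $A_{i'}\cap M_p$ contains $q$ items of color $a$ and $A_i\cap M_p$ contains none. Then the allocation is not weak sEF$c$.

Indeed, in the corresponding dimension $A_i$ is worth less than $2^{m-p}$. After any $c$ removals, $A_{i'}$ still contains an item worth at least $2^{m-p}$.

**Case $n\ge2q$.** We require the following for all disjoint $q$-sets $S_1,\dots,S_q\subseteq M$ and every set $W$ of $q$ agents: some agent outside $W$ has a coloring that equals $a$ on $S_a$ for every $a\in[q]$. The agents outside $W$ have at least $n\ell/(4q)$ colorings in total. Hence the requirement fails with probability at most
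$$m^{q^2}n^q\exp\bigl(-q^{-q^2}n\ell/(4q)\bigr).$$
This is less than $1$ for small $\gamma$ and large $n\ell$. Fix colorings that satisfy the requirement.

Suppose that an allocation has $\sum_i\lfloor|A_i|/q\rfloor\ge q$. Choose $p$ with $\sum_i\lfloor|A_i\cap M_p|/q\rfloor=q$. Then $M_p$ contains disjoint $q$-sets $S_1,\dots,S_q$, each inside one bundle. Let $W$ be a set of $q$ agents that includes all agents holding at least $q$ items of $M_p$. Take an agent $i\notin W$ and a coloring given by the requirement. Since $|A_i\cap M_p|<q$, some color $a$ is absent from $A_i\cap M_p$. Thus $(*)$ applies to the owner of $S_a$. Consequently, a weak sEF$c$ allocation assigns fewer than $nq+q^2$ items.

**Case $n<2q$.** Each agent now has at least $n\ell/(4q^2)$ colorings. We require that, for all disjoint $S,S'\subseteq M$ with $|S|=q>|S'|$, every agent has a coloring equal to $1$ on $S$ and to $2$ on $S'$. This fails with probability at most
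$$n(m+1)^{2q}\exp\bigl(-q^{-2q}n\ell/(4q^2)\bigr)<1.$$
Fix colorings that satisfy it. If some bundle has at least $q$ items, take the least $p$ for which some $S=A_{i'}\cap M_p$ has size $q$. For any $i\ne i'$, the set $S'=A_i\cap M_p$ has fewer than $q$ items, so $(*)$ applies. Hence a weak sEF$c$ allocation assigns fewer than $nq$ items.

In both cases the donation is at least $m-nq-q^2$, which exceeds $2^{\gamma n\ell}$ for large $n\ell$. ∎

Next, we show that improving on the $\sqrt{n\ell}$ guarantee by a sufficiently large constant factor already costs $\Omega(n^2\ell)$ items.

**Theorem 5.** For every $\ell\ge2$ there is a binary instance in which, for every $c\ge0$, each weak sEF$c$ allocation donates at least $n^2\ell/18-64nc^2$ items. For $c\le\sqrt{n\ell}/48$, this is at least $n^2\ell/36$.

*Proof.* Let $r$ be the largest power of two that is at most $n\lfloor\ell/2\rfloor$, and take a Hadamard matrix of order $r$. Create one item type for each column, with $\lfloor n/2\rfloor$ copies. Then $m\ge(n\ell/6)(n/3)=n^2\ell/18$.

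Give each agent $\lfloor\ell/2\rfloor$ pairs of dimensions, and set any remaining dimension to zero. Assign a row to each pair so that every row is used. For a pair with row $h$, the first dimension gives value $1$ to the types on which $h$ is $+1$. The second gives value $1$ to the types on which $h$ is $-1$. All other values are $0$.

Consider a weak sEF$c$ allocation, and let $x_i\in\mathbb Z_{\ge0}^r$ count the copies of each type in $A_i$. Let $h$ be a row of agent $i$, and let $\alpha$ and $\beta$ be the sums of $x_{i'}-x_i$ over the positive and negative entries of $h$. Fairness gives $\alpha,\beta\le c$, so $|A_{i'}|-|A_i|=\alpha+\beta\le2c$. Every agent has a row, so the same bound holds with $i$ and $i'$ exchanged. Thus $\alpha+\beta\ge-2c$, and $\alpha,\beta\in[-3c,c]$.

It follows that $|\langle h,x_{i'}-x_i\rangle|\le4c$. By the triangle inequality, $|\langle h,x_{i'}-x_{i''}\rangle|\le8c$ for every row $h$ and all agents $i',i''$. Orthogonality of the rows gives $\|x_{i'}-x_{i''}\|_2^2\le64c^2$, and therefore
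$$\sum_{i<i'}\|x_i-x_{i'}\|_2^2\le32n^2c^2.$$

Suppose that $y\le n/2$ copies of type $a$ are allocated. This type contributes $n\sum_i x_{ia}^2-y^2\ge ny-y^2\ge ny/2$ to the left side. Hence at most $64nc^2$ items are allocated. ∎

The third bound applies to an arbitrary budget. However the donated items are chosen, some interval contains about $c^2$ items from two given bundles and is preceded by few others. A random dimension isolates that interval with probability about $1/c^2$, ignoring logarithms. A union bound over the possible configurations costs another factor of $c^2$.

**Theorem 6.** Let $d\ge0$ and $c$ be integers with
$$1\le c\le\frac{\ell^{1/4}}{50\log(n\ell+d)}.$$
There is an identical instance in which no weak sEF$c$ allocation donates at most $d$ items.

*Proof.* Let $h=\lceil\log(n\ell+d)\rceil$, $m=2^h$ and $K=36c^2$. Since $ch\le\ell^{1/4}/25$, we have $\ell\ge192K^2h^4$. For $0\le a\le h$, the *blocks of level $a$* are the consecutive intervals of $2^a$ items that partition $g_1,\dots,g_m$.

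A *pattern* is a tuple $(J,E,S,S')$ with the following properties:

- $J$ is a block;
- $E$ is a set of at most $Kh$ items that precede $J$;
- $S$ and $S'$ are disjoint subsets of $J$ with $K\le|S\cup S'|<2K$.

There are at most $2m(m+1)^{Kh+4K}\le2^{12Kh^2}$ patterns.

**Every allocation has a pattern.** Suppose that at most $d$ items are donated. Then some bundle, say $A_1$, has at least $\ell\ge K$ items. Put $R=A_1\cup A_2$ and start with $J=M$. While $|R\cap J|\ge2K$, replace $J$ by its first half if that half contains at least $K$ items of $R$, and by its second half otherwise.

At the end, $K\le|R\cap J|<2K$. There are at most $h$ steps, and each passes over fewer than $K$ items of $R$. Let $E$ consist of the items of $R$ that precede $J$. Then $(J,E,A_1\cap J,A_2\cap J)$ is a pattern.

**The valuation.** Generate each dimension independently, as follows. Choose a level uniformly at random. Make each block of that level *active* with probability $1/(2Kh)$, and *mark* each item with probability $1/2$, all independently. A marked item in the $b$th block is worth $(m+1)^{m-b}$ if that block is active. All other items are worth $0$.

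Say that a dimension *rejects* $(J,E,S,S')$ if

1. the chosen level is the level of $J$, and $J$ is active;
2. every block of that level meeting $E$ is inactive;
3. the numbers of marked items in $S$ and $S'$ differ by more than $c$.

Condition 1 has probability $1/(2Kh(h+1))$. Given condition 1, condition 2 has probability at least $1/2$.

The signed difference in condition 3 is a translate of a binomial variable with parameters $|S\cup S'|\ge K$ and $1/2$. It takes any given value with probability at most $1/\sqrt K$. Hence condition 3, which is independent of the others, has probability at least $1-(2c+1)/(6c)\ge1/2$.

Each dimension thus rejects a given pattern with probability at least $1/(16Kh^2)$. The probability that some pattern is never rejected is at most
$$2^{12Kh^2}\exp\bigl(-\ell/(16Kh^2)\bigr)<1.$$
Fix a valuation that rejects every pattern, and give it to all agents.

**Envy.** Consider a dimension that rejects the pattern of an allocation, and let $\beta$ be the value of a marked item in $J$. All items of $R$ before $J$ are worthless, and all items after $J$ together are worth less than $\beta$. One of $A_1,A_2$ has $y$ marked items in $J$, and the other has at least $y+c+1$. The former is worth less than $(y+1)\beta$. The latter is worth at least $(y+1)\beta$ after any $c$ removals. So the allocation is not weak sEF$c$. ∎

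Finally, the strong notion has an obstruction that no bounded donation removes.

**Theorem 7.** If $\ell>2c$, then for every $d$ there is an identical instance in which no strong sEF$c$ allocation donates at most $d$ items.

*Proof.* For each dimension, create $d+nc+1$ items with values $1,2,4,\dots$ in that dimension and $0$ in the others. Suppose that a strong sEF$c$ allocation donates at most $d$ items. In each dimension, some bundle contains more than $c$ valuable items, so every bundle must have positive value. Distinct sets of powers of two have distinct sums, so $A_1$ and $A_2$ have different values in every dimension.

Thus one of agents 1 and 2 envies the other in at least $\lceil\ell/2\rceil>c$ dimensions. Removing an item helps in only one dimension, which is a contradiction. ∎

## 4 Existence and Computability

We first prove the EF1 theorem. For the next three lemmas, fix criteria $u_1,\dots,u_t$ with $t\ge n$, and put $Q=2^{9t}$.

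The plan is to set aside a few *reserves* of items. Each criterion sees exactly one reserve above a threshold, and all other retained items below that threshold. From its own reserve, the criterion obtains EF1 with a margin equal to the threshold. Everything else is then balanced accurately enough to fit within that margin.

**Lemma 8.** Suppose that $m\ge2^{13t}$. In polynomial time, one can find disjoint sets $C_0,C_1,\dots,C_r\subseteq M$, a partition $K_1,\dots,K_r$ of $[t]$ into nonempty sets, and thresholds $\tau_1,\dots,\tau_t\ge0$ such that

(i) $|C_b|=2^{12t}$ for every $b\ge1$, and $|M\setminus C_0|<2^{13t}$;

(ii) if $k\in K_b$, then every item of $C_b$ has $u_k$-value at least $\tau_k$, and every item of $C_{b'}$ with $b'\in\{0,\dots,r\}\setminus\{b\}$ has $u_k$-value at most $\tau_k$.

*Proof.* Let $p_k=2^{13t-k}$. Start with $C_0=M$ and $r=0$, and process $k=1,\dots,t$. After step $k$, the reserves $C_1,\dots,C_r$ will have size $p_k$, and (ii) will hold for the first $k$ criteria. Step $k$ will take at most $p_k$ items out of $C_0$. In particular, before step $k$ we have $|C_0|\ge p_0-\sum_{j=1}^{k-1}p_j=p_{k-1}$.

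In step $k$, scan the items of $C_0\cup\dots\cup C_r$ in nonincreasing order of $u_k$. Stop as soon as one of these sets has $p_k$ scanned items, and let $\tau_k$ be the value of the last scanned item.

- If that set is a reserve $C_b$, replace it by its scanned items and add $k$ to $K_b$.
- If that set is $C_0$, its scanned items form a new reserve, whose set of criteria is $\{k\}$.

Every other old reserve has $2p_k$ items, fewer than $p_k$ of which were scanned. Replace it by $p_k$ of its unscanned items. Finally, remove all scanned items from $C_0$.

Property (ii) now holds for $k$. It persists for the earlier criteria, because old sets only shrink and a new reserve is a subset of the old $C_0$. The total number of items removed from $C_0$ is at most $\sum_{k=1}^t p_k<2^{13t}$. ∎

Within a reserve, the values under its own criteria may vary arbitrarily. We control them by extracting layers that each of these criteria can order.

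**Lemma 9.** Let $K\subseteq[t]$, let $s\ge1$ be an integer, and let $C\subseteq M$ have at least $s^{|K|+1}Q$ items. In polynomial time, one can find disjoint sets $D_1,\dots,D_s\subseteq C$ of size $Q$ with the following property. For each $k\in K$, the sets can be ordered so that every item of an earlier set has $u_k$-value at least that of every item of a later set.

*Proof.* Start with $s$ disjoint sets of size $s^{|K|}Q$. We handle the criteria one at a time, each time shrinking the sets from a common size $sp$ to size $p$. Shrinking preserves the property for the criteria already handled.

For criterion $k$, scan the items in nonincreasing order of $u_k$, in $s$ consecutive phases. A phase ends when some unfinished set has had $p$ items scanned during that phase. Replace that set by these $p$ items and declare it finished.

A set that remains unfinished loses fewer than $p$ items in the phase. So at the start of each of the $s$ phases, every unfinished set has at least $p$ unscanned items. The order in which the sets finish is the required order. ∎

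The next lemma finds $n$ small bundles with nearly equal values. A *transversal* of a collection of disjoint sets consists of exactly one item from each.

**Lemma 10.** Let $s\le3\sqrt t$ be a power of two. Let $D_1,\dots,D_s$ be disjoint sets of size $Q$, and let $w$ assign a rational vector in $[0,1]^t$ to each of their items. One can find a nonempty $I\subseteq[s]$ and disjoint transversals $B_1,\dots,B_n$ of $(D_x)_{x\in I}$ such that
$$\|w(B_i)-w(B_{i'})\|_\infty\le s^{-4}\qquad(i,i'\in N).$$
The running time is $2^{O(t)}$ times a polynomial in the input length.

*Proof.* At level $y=0,\dots,\log s$, we partition the sets $D_x$ into groups of size $2^y$. For each group we keep $Q$ distinct transversals whose $w$-values lie in one cube of side $16^{-y}$. At level $0$, these are the singletons.

To pass to the next level, pair up the groups. For each pair, form all $Q^2$ unions of a kept transversal from each side. Their values lie in a cube of side $2\cdot16^{-y}$. Divide it into $32^t$ cubes of side $16^{-y-1}$. One of these contains the values of at least $Q^2/32^t\ge Q$ unions, and we keep $Q$ of them.

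At the last level we have $Q$ transversals of $D_1,\dots,D_s$, with values in a cube of side $s^{-4}$. Since $n\le t$ and $3x^3\le8^x$ for $x\ge1$,
$$s!\,(n-1)^s<(sn)^s\le(3t^{3/2})^{3\sqrt t}\le2^{9t}=Q.$$
Theorem 3(a) gives a sunflower with $n$ members. Its petals are disjoint transversals of the sets $D_x$ that the kernel misses. Removing the kernel does not change differences of $w$-values. ∎

We can now prove the main theorem.

**Theorem 11.** For any $t\ge n$ criteria, one can compute in polynomial time a consensus EF1 allocation that has bundles of equal size and donates at most $2^{14t}$ items. In particular, every instance has a weak sEF1 allocation that donates at most $2^{14n\ell}$ items, and one can be found in polynomial time.

*Proof.* If $m\le2^{14t}$, donate everything. Otherwise $2^{O(t)}$ is polynomial in $m$, so each call to Lemma 10 takes polynomial time.

Apply Lemma 8 and put $K_0=\emptyset$. For $g\in C_b$, where $b\ge0$, define
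$$w(g)_k=\begin{cases}u_k(g)/\tau_k&\text{if }k\notin K_b\text{ and }\tau_k>0,\\0&\text{otherwise.}\end{cases}$$
Then $w(g)\in[0,1]^t$, and $u_k(g)=\tau_kw(g)_k$ whenever $k\notin K_b$.

**The reserves.** Fix $b\ge1$ and write $a=|K_b|$. Let $s$ be the least power of two with $s^4\ge2t/a$. Then $s<2(2t/a)^{1/4}\le3\sqrt t$. Using $y\le2^y$ with $y=2t/a$, we obtain
$$s^{a+1}\le s^{2a}\le4^a(2t/a)^{a/2}\le8^t.$$
Since $|C_b|=8^tQ$, Lemma 9 applies to $C_b$ and $K_b$. Apply Lemma 10 to the resulting layers to obtain $B_1^b,\dots,B_n^b$. Give $B_i^b$ to agent $i$, and donate the rest of $C_b$. For $k\notin K_b$,
$$|u_k(B_i^b)-u_k(B_{i'}^b)|\le\frac{|K_b|}{2t}\,\tau_k.\tag{2}$$

Now let $k\in K_b$, and order the layers that were used as in Lemma 9. Agent $i$'s item in each layer is worth at least as much as the item of agent $i'$ in the next layer. Agent $i$'s item in the last layer is worth at least $\tau_k$. Hence, if $g$ is the item of $B_{i'}^b$ in the first layer,
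$$u_k(B_i^b)\ge u_k(B_{i'}^b\setminus\{g\})+\tau_k.\tag{3}$$

**The remaining items.** Let $s_0$ be the least power of two with $s_0^4\ge2nt$. Then $s_0<2(2t^2)^{1/4}\le3\sqrt t$. While $C_0$ has at least $s_0Q$ unused items, apply Lemma 10 to any $s_0$ disjoint $Q$-sets of unused items, and mark the items of the resulting bundles as used. Donate the items that are unused at the end.

This produces a sequence of *batches*. Batch $e$ consists of $n$ disjoint sets $E_1^e,\dots,E_n^e$ of a common size at most $s_0$. Their $w$-values differ by at most $1/(2nt)$ in each coordinate.

We assign each batch by a cyclic shift, reading subscripts modulo $n$. Consider the polytope of nonnegative variables $x_{e\rho}$, $\rho\in[n]$, defined by
$$\sum_\rho x_{e\rho}=1\quad\text{for every batch }e,$$
$$\sum_{e,\rho}x_{e\rho}\,w(E^e_{i+\rho})=\sum_{e,\rho}x_{e\rho}\,w(E^e_{n+\rho})\quad\text{for }i=1,\dots,n-1.$$
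It contains the point with all entries $1/n$, so we can compute a vertex in polynomial time. There is one equation for each batch, together with $(n-1)t$ further equations. Hence at most $(n-1)t$ batches have more than one positive variable at the vertex. Donate these batches.

For every other batch, take the $\rho$ with $x_{e\rho}=1$ and give $E^e_{i+\rho}$ to agent $i$. Let $B_i^0$ be the set that agent $i$ receives in this way. The fractional solution was exactly balanced, and each donated batch changes a difference between two agents by at most $1/(2nt)$ per coordinate. Therefore, for every $k$,
$$|u_k(B_i^0)-u_k(B_{i'}^0)|\le\tau_k/2.\tag{4}$$

**Verification.** Let $A_i=\bigcup_{b=0}^rB_i^b$. These bundles have equal size. Fix $i,i'\in N$ and $k\in K_b$, and take $g$ as in (3). Adding (2), (3) and (4) over the appropriate parts gives
$$u_k(A_i)-u_k(A_{i'}\setminus\{g\})\ \ge\ \tau_k-\sum_{b'\in[r]\setminus\{b\}}\frac{|K_{b'}|}{2t}\,\tau_k-\frac{\tau_k}2\ \ge\ 0.$$
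So the allocation is consensus EF1. The number of donated items is at most $2^{13t}+s_0Q+n^2ts_0\le2^{14t}$. Taking $t=n\ell$ gives the last assertion. ∎

We now turn to polynomial donation. The following lemma balances $t$ bounded functions to within $1/2$ while leaving only $\tilde O(nt)$ items. It also keeps the counts in a prescribed family of sets close to one another, which we need for Theorem 14. From here on, $t\ge1$ is arbitrary and $\lambda=\log(2nt)$.

**Lemma 12.** There is an absolute constant $C$ such that the following holds with $d_0=Cnt\lambda^2$. Let $W$ be a set of items, let $w\colon W\to[0,1]^t$, and let $\sigma\ge1$. Let $\mathcal P$ be a family of subsets of $W$, each of size at most $n\sigma$, and put $\Lambda=\log(|W|+|\mathcal P|+2)$. Then there are disjoint sets $B_1,\dots,B_n\subseteq W$, covering all but at most $d_0$ items, such that for all $i,i'\in N$ and $P\in\mathcal P$,
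$$\|w(B_i)-w(B_{i'})\|_\infty\le\tfrac12,\qquad\bigl||B_i\cap P|-|B_{i'}\cap P|\bigr|\le C\sqrt\sigma\,\Lambda^4.$$

*Proof.* We allocate items in rounds until at most $d_0$ remain. Consider a round that starts with $p>d_0$ items, and set
$$z=\left\lfloor\frac{p}{16\kappa n\log p}\right\rfloor.$$
We have $\log d_0\le(3+\log C)\lambda$, and $x/\log^2x$ is increasing for $x\ge8$. For sufficiently large $C$, it follows that $p\ge64\kappa nt\log^2p$. Hence $z\ge2t\log p$.

Choose a uniformly random $z$-set $S$ of remaining items. For $P\in\mathcal P$, the count $|S\cap P|$ is hypergeometric with mean at most $zn\sigma/p\le\sigma$. Call $S$ *typical* if each of these counts is within $6\sqrt\sigma\Lambda$ of its mean. By (1), the probability that $S$ is not typical is at most $2|\mathcal P|e^{-4\Lambda}\le1/2$.

Divide $[0,p]^t$ into $p^{3t}$ cubes of side $p^{-2}$. One cube contains the $w$-values of at least $\binom pz/(2p^{3t})$ typical sets.

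For a given $z$-set $S$, every $z$-set $S'$ with $|S\setminus S'|\le z/\log p$ arises from $S$ by at most $z/\log p$ exchanges. There are at most $(p^2)^{z/\log p}=4^z$ such sets. We can therefore greedily select a subfamily $\mathcal F$ of the typical sets in our cube such that $|S\setminus S'|>z/\log p$ for distinct members, and
$$|\mathcal F|\ge\frac{(p/z)^z}{2p^{3t}4^z}\ge(\kappa n\log p)^z\,\frac{4^z}{2p^{3t}}\ge(\kappa n\log z)^z.$$
The last inequality uses $4^z\ge p^{4t}$.

By Theorem 3(b), $\mathcal F$ contains a sunflower with $n$ members. Add its $i$th petal to $B_i$. Any two petals differ by at most $p^{-2}$ in each coordinate of $w$, and by at most $12\sqrt\sigma\Lambda$ in their counts in each $P$.

Each petal has more than $z/\log p$ items, so the round allocates at least $p/(32\kappa\Lambda^2)$ items. There are thus $O(\Lambda^3)$ rounds, with a constant depending only on $\kappa$. This proves the bound on the counts for sufficiently large $C$. The rounds have distinct values of $p$, so the total error in $w$ is at most $\sum_{p\ge3}p^{-2}<1/2$. ∎

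With such accurate balancing, one pre-assigned item for each agent and dimension is enough to absorb the error.

**Theorem 13.** Every instance has a strong sEF$\ell$ allocation that donates $O(n^2\ell\log^2(n\ell))$ items.

*Proof.* If $m\le n\ell$, donate everything. Otherwise, process the pairs $(i,k)\in N\times[\ell]$ in any order. Give agent $i$ a remaining item of maximum value under $v_i(\cdot)_k$, and call that value $\tau_{ik}$. Let $Z_i$ be the set of $\ell$ items that agent $i$ receives.

Every item $g$ that remains satisfies $v_i(g)_k\le\tau_{ik}$. Apply Lemma 12 to the remaining items with $t=n\ell$, $\mathcal P=\emptyset$ and $w(g)_{(i,k)}=v_i(g)_k/\tau_{ik}$, taking this value to be $0$ when $\tau_{ik}=0$. Set $A_i=Z_i\cup B_i$. For all $i,i'$ and $k$,
$$v_i(A_i)_k\ge\tau_{ik}+v_i(B_i)_k\ge v_i(B_{i'})_k=v_i(A_{i'}\setminus Z_{i'})_k.$$
Thus removing $Z_{i'}$ eliminates the envy in all dimensions. At most $d_0$ items are donated. ∎

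Finally, we obtain the fourth-root guarantee. We track the top $n\sigma$ items of each criterion, and splitting them incurs an error of about $\sqrt\sigma$. A criterion may find that most of its top items have been left over. To serve all such criteria, each agent takes a random sample of about $t/\sigma$ leftover items, which incurs an error of about $\sqrt{t/\sigma}$. The two errors agree when $\sigma$ is about $\sqrt t$.

**Theorem 14.** For any $t\ge1$ criteria, there is a consensus EF$c$ allocation that donates $O(nt\lambda^2)$ items, with $c=O(t^{1/4}\lambda^4+\lambda^8)$. In particular, every instance has a weak sEF$c$ allocation with $c=O((n\ell)^{1/4}\log^4(n\ell))$ that donates $O(n^2\ell\log^2(n\ell))$ items.

*Proof.* Let $\sigma=\lceil\sqrt t+C_1\lambda^8\rceil$, where $C_1\ge4$ is an absolute constant chosen below. By adding worthless items, which we delete at the end, we may assume that $m\ge n\sigma$.

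For each criterion $k$, fix a ranking of $M$ by nonincreasing value. A *$k$-prefix* is an initial segment of this ranking. Let $U_k$ be the $k$-prefix of size $n\sigma$, let $\tau_k$ be the value of its last item, and let $U=\bigcup_kU_k$. Define $w(g)_k=u_k(g)/\tau_k$ if $g\notin U_k$ and $\tau_k>0$, and $w(g)_k=0$ otherwise.

**Step 1: balancing.** Apply Lemma 12 to $M\setminus U$ with $\mathcal P=\emptyset$, obtaining $B'_1,\dots,B'_n$. Apply it again to the leftover items together with $U$. This time let $\mathcal P$ consist of all nonempty $k$-prefixes contained in $U_k$, for all $k$. We obtain $B_1,\dots,B_n$ and a leftover set $R$ with $|R|\le d_0$.

In the second application, $|W|\le d_0+tn\sigma$ and $|\mathcal P|\le tn\sigma$. Thus $\Lambda=O(\lambda\log C_1)$, with a constant independent of $C_1$. The count error $c_1=C\sqrt\sigma\Lambda^4$ therefore satisfies
$$c_1/\sigma=O\bigl(\log^4C_1/\sqrt{C_1}\bigr).$$
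Fix $C_1$ large enough that $c_1<\sigma/2$. Then $c_1=O(t^{1/4}\lambda^4+\lambda^8)$.

**Step 2: sampling the leftovers.** Treat the items of $R$ independently. Give an item to each particular agent with probability $\pi=4\lambda/(n\sigma)$, and donate it with the remaining probability $1-n\pi\ge0$. Let $F_i$ be the set that agent $i$ receives. We claim that, with positive probability, the following hold for all $i,i'$ and $k$:

(a) $B_i\cup F_i$ contains an item of $U_k$;

(b) $\bigl||F_i\cap P|-|F_{i'}\cap P|\bigr|\le c_2$ for every $k$-prefix $P$, where $c_2=O(t^{1/4}\lambda^2)$.

For (a), first suppose that $|U_k\cap R|<n\sigma/2$. Then some $B_{i'}$ contains more than $\sigma/2>c_1$ items of $U_k$. Since $U_k\in\mathcal P$, every $B_i$ contains at least one. If instead $|U_k\cap R|\ge n\sigma/2$, then $F_i$ misses $U_k$ with probability at most $e^{-2\lambda}\le(2nt)^{-2}$. By a union bound, (a) fails with probability at most $1/8$.

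For (b), the count $|F_i\cap P|$ is binomial. Its mean is independent of $i$ and is at most $\pi d_0=O(\sqrt t\,\lambda^3)$. There are at most $td_0$ distinct nonempty sets $P\cap R$, and $\log(ntd_0)=O(\lambda)$. By (1), with probability at least $1/2$, all these counts are within $O(t^{1/4}\lambda^2)$ of their means. This proves the claim. Fix an outcome that satisfies (a) and (b).

**Verification.** Let $A_i=B_i'\cup B_i\cup F_i$ and $c=\lceil c_1+c_2\rceil+1$. At most $d_0$ items are donated. Fix a criterion $k$, and put $G_i=(B_i\cap U_k)\cup F_i$. Since $u_k(A_i\setminus G_i)=\tau_kw(B_i'\cup B_i)_k$, the two applications of Lemma 12 give
$$u_k(A_{i'}\setminus G_{i'})\le u_k(A_i\setminus G_i)+\tau_k.\tag{5}$$

By (a), choose $g^*\in G_i\cap U_k$, so that $u_k(g^*)\ge\tau_k$. For every nonempty $k$-prefix $P$, the set $P\cap U_k$ belongs to $\mathcal P$. Together with (b), this gives
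$$|G_{i'}\cap P|\le|(G_i\setminus\{g^*\})\cap P|+c.$$
Hence, whenever $G_{i'}$ has a $(y+c)$th item in the ranking, $G_i\setminus\{g^*\}$ has a $y$th item that is ranked no later. Let $X$ consist of the first $c$ items of $G_{i'}$, or all of them if there are fewer. Then
$$u_k(G_{i'}\setminus X)\le u_k(G_i\setminus\{g^*\})\le u_k(G_i)-\tau_k.$$
Adding this to (5) gives $u_k(A_{i'}\setminus X)\le u_k(A_i)$, as required. For the last assertion, take $t=n\ell$, in which case $\lambda^8=O(t^{1/4}\lambda^4)$. ∎

Theorems 6 and 14 together determine the exponent of the guarantee over a wide range of budgets.

**Corollary 15.** Fix $n\ge2$ and let $\ell\to\infty$. There is a constant $C_n$ such that, for any budget $d$ with $C_n\ell\log^2\ell\le d\le2^{\ell^{o(1)}}$, the smallest $c$ for which every instance has a weak sEF$c$ allocation donating at most $d$ items is $\ell^{1/4+o(1)}$. If $d$ is also at most polynomial in $\ell$, then this value is $\tilde\Theta(\ell^{1/4})$.

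## 5 Conclusion

We have shown that, for nonnegative additive valuations, EF1 can be achieved in every dimension after donating a number of items that depends only on $n$ and $\ell$. For each fixed $c\ge1$ and $\ell\ge2$, the donation needed for weak sEF$c$ changes from exponential to nearly quadratic in $n$ exactly at $c=\ell$. For a fixed number of agents, a near-linear donation reduces the square-root guarantee to a fourth root, and no polynomial donation reduces the exponent further.

Several questions remain open.

- With polynomial donation and both $n$ and $\ell$ growing, our bounds for the weak notion are $\tilde\Omega(\ell^{1/4})$ and $\min\{\ell,\tilde O((n\ell)^{1/4})\}$. They match up to logarithmic factors for identical agents, by taking $t=\ell$ in Theorem 14. What is the dependence on $n$ in general?
- Does some finite donation guarantee strong sEF$c$ when $c<\ell\le2c$?
- Can the allocations of Theorems 13 and 14 be found in polynomial time?
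- Our proofs rely on additivity. Does bounded donation restore simultaneous EF1 for arbitrary monotone valuations?
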